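# HOW LARGE MUST A SUPER SIMPLEX BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MC-inverse method of LePage, Podgórski and Ryznar searches the simplex spanned by its nonnegative constraints, and reaches solutions outside it by adding constraints. We determine how many are needed to reconstruct a density on $[0,1]$ from $n$ moments with the uniform working measure, when the constraints are polynomials of degree at most $n$ chosen before the moments are seen. Fix an integer $r\ge1$ and $1/(r+1)<\alpha<1/r$. To reach every solution whose minimum is at least $1-\alpha$ times its maximum, $\exp(\Theta(n^{1/r}))$ constraints are necessary and sufficient. The lower bound persists when a small fixed error is allowed. Dually, if $0<\gamma<1$ and $1/\gamma$ is not an integer, the best $\exp(n^\gamma)$ linear tests for compatibility of $n$ moments leave undetected a negative mass that tends to the integer $\lfloor1/\gamma\rfloor$.

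*Key words and phrases.* inverse problem, moment space, nonnegative polynomials, polyhedral approximation, harmonic measure.

## 1. Introduction

Consider an unknown probability density $f$ on $[0,1]$ whose first $n$ moments are given. Every nonnegative polynomial $g\neq0$ of degree at most $n$ then supplies a constraint, because $\int gf$ is known. LePage, Podgórski and Ryznar [9] reconstruct $f$ as $1/X^*$, where $X^*$ maximizes $\int\ln Y$ over all the normalized constraints $Y=g/\int gf$.

Their Monte Carlo, a version of the exponentiated gradient algorithm [7], maximizes only over convex combinations of a finite list of constraints. The Super Simplex proposition of [9] closes this gap by listing all constraints, and Section 3.2 there proposes growing finite lists. We ask how short one list can be if it has to serve a whole class of problems.

The answer is a step function of the oscillation of the solution. For solutions with $\max/\min\le R$, the logarithm of the shortest length has order

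$$n\ \text{ if } R>2,\qquad n^{1/2}\ \text{ if } \tfrac32<R<2,\qquad n^{1/3}\ \text{ if } \tfrac43<R<\tfrac32,$$

and so on. In particular, polynomially many constraints do not suffice for any fixed $R>1$. The upper bound splits a polynomial into frequency bands. The lower bound uses a branching random walk in the unit disc. The same estimates measure how well linear inequalities can diagnose conflicting moments.

## 2. Super simplex for the moment problem

2.1. **Systems of constraints.** Let $n\ge2$, and let $\mathcal P_n$ be the space of real polynomials of degree at most $n$ on $[0,1]$. The working measure is Lebesgue measure, and $\|\cdot\|_1$ refers to it. Norms of linear functionals are dual to the supremum norm $\|\cdot\|_\infty$.

For a probability density $f$, the *extended simplex* of [9] is the compact convex set

$$\mathcal L_f=\Big\{Y\in\mathcal P_n:\ Y\ge0,\ \int Yf=1\Big\}.$$

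The *projection density* (PD) $X^*$ is the unique maximizer of $\int\ln Y$ on $\mathcal L_f$, and $f^*=1/X^*$ is the *projection density reciprocal* (PDR).

A *system* of size $m\ge1$ is a list $\mathbf g=(g_1,\dots,g_m)$ of nonzero nonnegative elements of $\mathcal P_n$. Write $\mathcal C_{\mathbf g}$ for the cone of their nonnegative combinations. The simplex searched by MC-inverse is

$$\mathcal L^+_{f,\mathbf g}=\operatorname{conv}\Big\{g_i\Big/\int g_if\Big\}=\mathcal C_{\mathbf g}\cap\mathcal L_f .$$

For $0<\alpha<1$, let $\mathcal F_n(\alpha)$ be the class of densities whose PD satisfies $\min X^*\ge(1-\alpha)\max X^*$. Equivalently, $f^*$ satisfies this inequality. We say that $\mathbf g$ *serves* $\mathcal F_n(\alpha)$ if $X^*\in\mathcal L^+_{f,\mathbf g}$ for every $f$ in the class. Let $M_n(\alpha)$ be the least size of such a system.

**Proposition 1.** *Put $\delta=\alpha/(2-\alpha)$. For a system $\mathbf g$ the following are equivalent.*

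*(i): $\mathbf g$ serves $\mathcal F_n(\alpha)$.*

*(ii): $\mathcal C_{\mathbf g}$ contains every $X\in\mathcal P_n$ with $\|X-1\|_\infty\le\delta$.*

*(iii): Every linear functional $\ell$ on $\mathcal P_n$ with $\ell(g_i)\ge0$ for all $i$ satisfies $\delta\|\ell\|\le\ell(1)$.*

*Proof.* Since $(1-\delta)/(1+\delta)=1-\alpha$, a positive polynomial has $\min\ge(1-\alpha)\max$ exactly when a positive multiple of it is within $\delta$ of $1$. So (ii) implies (i).

Conversely, for a positive $X\in\mathcal P_n$ put

$$f=\frac1{\sigma X},\qquad \sigma=\int\frac1X. \tag{1}$$

Jensen's inequality gives $\int\ln(Yf)\le0$ for $Y\in\mathcal L_f$. Hence $X^*=\sigma X$ and $f^*=f$, and (i) implies (ii). The equivalence of (ii) and (iii) is Farkas' lemma. □

**Example 1.** The constraints $x^i+0.1$, $0\le i\le n$, used in [9] generate only nondecreasing polynomials, so they serve no $\mathcal F_n(\alpha)$. The classical alternative is Hausdorff's system $x^j(1-x)^{n-j}$, $0\le j\le n$ [6]. In this basis the constant $1$ has coefficients $\binom nj$. The Chebyshev polynomial of degree $n$ on $[0,1]$ has coefficients of modulus $\binom{2n}{2j}\ge\binom nj^2$. Thus (ii) forces $\delta\le1/\binom n{\lfloor n/2\rfloor}$, which is exponentially small.

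2.2. **Main result.**

**Theorem 1.** *Let $r\ge1$ be an integer and $1/(r+1)<\alpha<1/r$. There are $c,C>0$, depending only on $\alpha$, such that the following hold for all large $n$.*

*(i): Some system of size at most $\exp(Cn^{1/r})$ serves $\mathcal F_n(\alpha)$.*

*(ii): For every system $\mathbf g$ of size at most $\exp(cn^{1/r})$ there is $f\in\mathcal F_n(\alpha)$ with $f^*=f$ such that*

$$\|1/Y-f\|_1\ge c\quad\text{and}\quad\int\ln X^*-\int\ln Y\ge c\qquad\text{for all }Y\in\mathcal L^+_{f,\mathbf g}. \tag{2}$$

*In particular, $cn^{1/r}\le\ln M_n(\alpha)\le Cn^{1/r}$.*

The proof is completed in Subsection 4.4. Note that $\alpha=1/r$ corresponds to $\delta=1/(2r-1)$.

**Remark 1.** The restriction on the degree is imposed by the inverse problem, since higher moments are unknown. It is also the source of the difficulty. View $X$ as a trigonometric polynomial, as in Section 3, and let $F_N$ be the Fejér kernel. On polynomials of degree $n$, convolution with $F_N$, $N\ge n$, equals $I-(n/N)(I-F_n*)$, which is within $2n/N$ of the identity. If $N\ge2n/(1-\delta)$, each $X$ in Proposition 1(ii) is therefore $F_N*\widetilde X$ with $\widetilde X\ge0$ of degree at most $n$. By exact quadrature, $2N$ translates of $F_N$ generate all such $X$. So $O(n)$ constraints of degree $O(n)$ would be enough.

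**Remark 2.** We do not determine the order of $\ln M_n(1/r)$ for $r\ge2$. By monotonicity it lies between $n^{1/r}$ and $n^{1/(r-1)}$. Also, the lower bound does not cover searches that use the moments freely to select constraints, such as the adaptive search in the Appendix of [9]. With unrestricted use of the moments one could simply add $X^*$.

2.3. **Connections with polyhedral approximation.** Barvinok [2] approximates any symmetric convex body in dimension $d$ within any fixed factor greater than one by a polytope with $e^{O(d)}$ vertices, and within a factor $O(\sqrt d)$ with polynomially many vertices. Apply this to the unit ball of $\mathcal P_n$ and use the constraints $1+T$, where $T$ is a vertex. The result is $M_n(\alpha)\le e^{O(n)}$ for fixed $\alpha$, and polynomial size for $\alpha$ of order $n^{-1/2}$. Theorem 1 shows that the first bound is sharp for $\alpha>1/2$ and is not sharp for $\alpha<1/2$. Theorem 4 below replaces $n^{-1/2}$ by the optimal order $\ln\ln n/\ln n$.

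The closest lower bounds concern other cones. Ergür [3] shows that constant-factor approximations of the nonnegative forms of fixed degree need exponentially many facets in the number of variables. Fawzi [4] bounds the extension complexity of approximations of the positive semidefinite cone. Aubrun and Szarek [1] count the tests needed to detect robust entanglement, a question similar in spirit to Section 5. We count generators in one variable and growing degree, and know of no earlier superpolynomial lower bound for $M_n(\alpha)$.

Several tools are classical. Counting vertices by concentration and a union bound goes back to [5]. The de la Vallée Poussin kernels, Bernstein's inequality, and the square root device from the proof of Kolmogorov's conjugate function inequality can be found in [11]. Subharmonic functions like the one in Lemma 2 were used for conjugate function inequalities by Pichorides [10].

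## 3. Construction of a super simplex

From now on the substitution $x=(1+\cos\theta)/2$ identifies $\mathcal P_n$ with the even elements of $\mathcal T_n$, the real trigonometric polynomials of degree at most $n$. The Fejér kernel $F_a(\theta)=\sum_{|l|<a}(1-|l|/a)e^{\mathrm il\theta}$ has mean one and satisfies

$$0\le F_a(\theta)\le\frac{\pi^2}{a\theta^2},\qquad 0<|\theta|\le\pi. \tag{3}$$

Convolution is taken with respect to $d\theta/2\pi$. In this section $C$ denotes absolute constants.

**Theorem 2.** *Let $r\ge1$ and $k\ge60$ be integers, and $\delta=(1-30/k)/(2r-1)$. There is a system satisfying Proposition 1(ii) whose size $m$ obeys*

$$\ln m\le\ln n+Ck^4\max(k,n^{1/r}).$$

*Proof.* It suffices to generate the ball of radius $\delta$ about $1$ in $\mathcal T_n$ by nonnegative elements of $\mathcal T_n$. The even parts of the generators, with zeros discarded, then form the required system.

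*Step 1: frequency bands.* Put $B=\max(2k,\lceil n^{1/r}\rceil)$ and $\lambda=(k+1)/(k-1)$. Let $s$ be the least positive integer with $kB^s>n$, so that $s\le r$. For $1\le j<s$ define

$$V_j=\frac{kF_{kB^j}-F_{B^j}}{k-1}.$$

Then $\widehat V_j(l)=1$ for $|l|\le B^j$ and $\widehat V_j(l)=0$ for $|l|\ge kB^j$.

Call $n-|l|$ the *depth* of the frequency $l$, and let $S_j$ act on $\mathcal T_n$ by the multiplier $\widehat V_j(n-|l|)$. Since $kB^j\le n$, a check on each $e^{\mathrm il\theta}$, $|l|\le n$, gives

$$S_jT(\theta)=\frac1{2n}\sum_{p=0}^{2n-1}(-1)^p\,V_j(\pi p/n)\,T(\theta-\pi p/n).$$

Both Fejér kernels in $V_j$ have average one on this grid. Hence $\|S_jT\|_\infty\le\lambda\|T\|_\infty$.

Set $S_0=0$, $S_s=I$ and $D_j=S_j-S_{j-1}$, so that $D_1+\dots+D_s=I$. The multiplier of $D_j$ vanishes at depths $\ge kB^j$. For $j\ge2$ it also vanishes at depths $\le B^{j-1}$. The elements of

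$$\mathcal D_j=\{D_jT:\ T\in\mathcal T_n,\ \|T\|_\infty\le1\}$$

are bounded by $\lambda_j$, where $\lambda_1=\lambda$ and $\lambda_j=2\lambda$ for $j\ge2$.

Each $D=D_jT\in\mathcal D_j$ equals $\operatorname{Re}(e^{\mathrm in\theta}h)$ for a complex trigonometric polynomial $h$ of degree at most $2kB^j$ with $|h|\le4\lambda\le5$. For $j<s$ take $h=2(V_j-V_{j-1})*(e^{-\mathrm in\theta}T)$, with $V_0=0$. For $j=s$ take $h=e^{-\mathrm in\theta}D$. Bernstein's inequality gives $|h'|\le10kB^j$.

*Step 2: local nets.* Put $a_j=\lceil B^{j-1}/2\rceil$ and

$$\phi_{j,p}(\theta)=a_j^{-1}F_{a_j}(\theta-2\pi p/a_j),\qquad0\le p<a_j.$$

For each $j$ these functions are nonnegative and sum to one. Let $I_{j,p}$ be the set of points of the circle within $2\pi k/a_j$ of $2\pi p/a_j$. By (3),

$$\sum_{p:\ \theta\notin I_{j,p}}\phi_{j,p}(\theta)\le2\sum_{i\ge k}\frac1{4i^2}\le\frac1k. \tag{4}$$

Choose at most $Ck^3B$ nodes so that each point of $I_{j,p}$ is within $1/(10k^2B^j)$ of a node. For each $D\in\mathcal D_j$ fix an $h$ as above. Record its real and imaginary parts at the nodes, rounded down to multiples of $1/k$. Two elements with the same record differ by at most $4/k$ on $I_{j,p}$. Keeping one element for each record gives a set $\mathcal N_{j,p}\subset\mathcal D_j$ with $\ln|\mathcal N_{j,p}|\le Ck^4B$.

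The generators are

$$\phi_{j,p}\cdot(\lambda_j+D'),\qquad 1\le j\le s,\quad0\le p<a_j,\quad D'\in\mathcal N_{j,p}.$$

They are nonnegative. They lie in $\mathcal T_n$, because $\phi_{1,0}=1$ and $\phi_{j,p}$ has degree at most $B^{j-1}/2$. Since $\sum_ja_j\le2B^{s-1}\le n$, their number satisfies the stated bound.

*Step 3: duality.* Let $\ell$ be a functional on $\mathcal T_n$ that is nonnegative on the generators. Put $\beta_j=\sup_{D\in\mathcal D_j}|\ell(D)|$ and $\beta_0=\beta_{s+1}=0$. Given $D\in\mathcal D_j$, choose $D'_p\in\mathcal N_{j,p}$ with the same record as $D$, and set

$$R=\sum_p\phi_{j,p}(D_p'-D).$$

By (4), $\|R\|_\infty\le4/k+5/k=9/k$.

All frequencies of $R$ have depth less than $2kB^j\le B^{j+1}$. For $j\ge2$ they have depth greater than $B^{j-1}/2\ge kB^{j-2}$. Therefore $D_iR=0$ when $|i-j|\ge2$, and

$$|\ell(R)|\le\frac9k(\beta_{j-1}+\beta_j+\beta_{j+1}).$$

Now $\lambda_j+D+R$ is a sum of generators, and $\mathcal D_j=-\mathcal D_j$. It follows that

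$$\beta_j\le\lambda_j\ell(1)+\frac9k(\beta_{j-1}+\beta_j+\beta_{j+1}).$$

Summing over $j$ and using $\|\ell\|\le\sum_j\beta_j$, we obtain

$$(1-27/k)\|\ell\|\le(2s-1)\lambda\,\ell(1).$$

As $s\le r$ and $1/\lambda\ge1-2/k$, this gives $\delta\|\ell\|\le\ell(1)$. Farkas' lemma finishes the proof. □

## 4. Lower bound by a branching random walk

**Theorem 3.** *Let $r\ge1$ be an integer, and suppose that*

$$0<\epsilon\le\frac1{100r},\qquad\frac1{2r+1}+10\epsilon\le\delta<1,\qquad B:=\lfloor\epsilon^{60}n^{1/r}\rfloor\ge2.$$

*There is a random $X\in\mathcal P_n$ with $\|X-1\|_\infty\le\delta$ such that, for every system $\mathbf g$ of size $m$,*

$$\mathbb P\Big\{\inf_{Y\in\mathcal C_{\mathbf g}}\|Y-X\|_1<\epsilon^{20(r+2)}\Big\}\le4mn\exp(-2\epsilon^6B). \tag{5}$$

These assumptions are in force until the theorem is proved in Subsection 4.4.

4.1. **A random tree in the disc.** Write $z=e^{\mathrm i\theta}$ and $w(z)=(1-z^2)^2/4$. On the unit circle $w=-z^2\sin^2\theta$. To each $Y\in\mathcal P_n$ we attach two functions on the unit disc, both linear in $Y$:

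- $U_Y$ is the harmonic extension of $Y\sin^2\theta$;
- $H_Y$ is the polynomial in $z$ that equals $2wz^nY$ on the circle.

The weight $\sin^2\theta$ is there only so that errors can be measured in $\|\cdot\|_1$. Lemma 1 of the Appendix states that

$$|H_Y(a)|\le(1+|a|^n)\,U_Y(a)\qquad\text{if }Y\ge0,\ |a|<1. \tag{6}$$

Put

$$\kappa=\epsilon^{20},\qquad\eta_j=\kappa(\kappa/B)^j,\qquad\rho_j=1-\eta_j,\qquad0\le j\le r.$$

Since $B\le\kappa^3n^{1/r}$, we have $n\eta_r\ge1/\kappa$. Consequently

$$|a|^n\le\kappa\quad\text{and}\quad|a|^{n/2}\le2\kappa\qquad\text{for }|a|\le\rho_r. \tag{7}$$

Take the rooted tree with generations $0,\dots,r$ in which every vertex before generation $r$ has $B$ children. Each vertex $v$ of generation $j$ receives a position $a_v$ with $|a_v|=\rho_j$. The root is placed at $\mathrm i\rho_0$. Given generations $0,\dots,j$, the next generation is placed independently, each child of $v$ according to harmonic measure from $a_v$ on the circle of radius $\rho_{j+1}$.

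Harmonic measure from $a$ on the circle $|b|=\rho>|a|$ has density $(\rho^2-|a|^2)/|b-a|^2$ with respect to the uniform distribution. Harmonic functions are martingales along each branch. In particular, given the position of an ancestor, a later vertex is distributed by harmonic measure from that position.

4.2. **Alternation is costly for a small system.** For a constraint $g$ put $A_g^\pm=|H_g|\pm\operatorname{Re}H_g$. Call the tree *fair* for $\mathbf g$ if

$$\frac1B\sum_{v'\in S}A^\pm_g(a_{v'})\ \ge\ A_g^\pm(a_v)-\Big(5\epsilon+\epsilon^{-2}\big(1-\tfrac{|S|}B\big)\Big)U_g(a_v) \tag{8}$$

for every $g$ in the system, both signs, every vertex $v$ before generation $r$, and every set $S$ of children of $v$.

Fix $g$, a sign and $v$, and condition on $a_v$. The $B$ variables $\min\{A_g^\pm(a_{v'}),\epsilon^{-2}U_g(a_v)\}$ are independent and lie in $[0,\epsilon^{-2}U_g(a_v)]$. By Lemma 2 of the Appendix, their mean is at least $A_g^\pm(a_v)-4\epsilon U_g(a_v)$. By Hoeffding's inequality [8], their average is at least $A_g^\pm(a_v)-5\epsilon U_g(a_v)$, except with probability at most $\exp(-2\epsilon^6B)$. This one event gives (8) for all $S$, by dropping the terms outside $S$. There are at most $B^r\le n$ choices of $v$, so

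$$\mathbb P\{\text{the tree is not fair for }\mathbf g\}\le2mn\exp(-2\epsilon^6B). \tag{9}$$

Call a vertex $v$ of generation $j$ *good* for $Y\in\mathcal P_n$ if

$$U_Y(a_v)\le1+2\epsilon\quad\text{and}\quad(-1)^j\operatorname{Re}H_Y(a_v)\ge\delta-2\epsilon.$$

Give each vertex of generation $j$ the weight $B^{-j}$.

**Proposition 2.** *If the tree is fair for $\mathbf g$ and $Y\in\mathcal C_{\mathbf g}$, then the vertices that are not good for $Y$ have total weight greater than $\epsilon^3$.*

*Proof.* Suppose not. Call a vertex *alive* if it and all its ancestors are good. The weights $p_j$ of the alive parts of the generations satisfy

$$1=p_0\ge p_1\ge\dots\ge p_r\ge1-\epsilon^3.$$

For a function $\Psi$ on the disc, let $\langle\Psi\rangle_j$ be the sum of $B^{-j}\Psi(a_v)$ over the alive vertices of generation $j$.

Write $Y=\sum t_ig_i$ with $t_i\ge0$, and put $W=\sum t_i|H_{g_i}|$ and $R=\operatorname{Re}H_Y$. Then $\sum t_iA_{g_i}^\pm=W\pm R$. Apply (8) at each alive vertex of generation $j<r$, with the sign $(-1)^j$ and with $S$ the set of its alive children. Since $U_Y\le2$ at good vertices, summation gives

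$$\langle W+(-1)^jR\rangle_{j+1}\ge\langle W+(-1)^jR\rangle_j-10\epsilon-2\epsilon^{-2}(p_j-p_{j+1}).$$

The sign of $R$ alternates between the two generations, so

$$\langle W\rangle_{j+1}\ge\langle W\rangle_j+2(\delta-2\epsilon)p_r-10\epsilon-2\epsilon^{-2}(p_j-p_{j+1}).$$

At the root, $W\ge R\ge\delta-2\epsilon$. Summing over $j$ and using $(\delta-2\epsilon)p_r\ge\delta-3\epsilon$, we get

$$\langle W\rangle_r\ge(2r+1)(\delta-3\epsilon)-10r\epsilon-2\epsilon\ge1+(4r+5)\epsilon.$$

But (6), applied to each $g_i$, and (7) give $W\le(1+\epsilon)(1+2\epsilon)\le1+4\epsilon$ at every good vertex. This is a contradiction. □

4.3. **A polynomial that alternates.**

**Proposition 3.** *There is $X\in\mathcal P_n$, depending only on the tree, with $\|X-1\|_\infty\le\delta$ and $U_X(a_v)\le1+\epsilon$ for all $v$, such that each vertex $v$ of generation $j$ satisfies*

$$\mathbb P\{|H_X(a_v)-(-1)^j\delta|>\epsilon\}\le11\epsilon^{9/2}.$$

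*Proof. Step 1: detecting a generation.* For $0\le l\le r$ define

$$G_l(z)=\kappa^{-1/2}\eta_l\sum_{v\text{ in generation }l}\Big(\frac1{1-\overline{a_v}z}+\frac1{1-a_vz}\Big).$$

Every term is analytic with positive real part on the closed disc, and $G_l$ has real Taylor coefficients. Fix $v$ in generation $j$. Its own term shows that

$$\operatorname{Re}G_j(a_v)\ge\tfrac12\kappa^{-1/2}. \tag{10}$$

Let $v_0,\dots,v_j=v$ be the branch leading to $v$. For $l>j$ write $G_l=\sum_{i=0}^jG_{l,i}$, where $G_{l,i}$ collects the vertices whose branch last meets this one at $v_i$. There are at most $B^{l-i}$ of them, so

$$|G_{l,i}(a_{v_i})|\le2\kappa^{-1/2}B^{l-i}\eta_l/\eta_i=2\kappa^{l-i-1/2}.$$

Given $a_{v_i}$, the point $a_v$ is independent of the function $G_{l,i}$. Positivity of the real part gives $|G_{l,i}|^{1/2}\le\sqrt2\operatorname{Re}\sqrt{G_{l,i}}$, and the right side is harmonic. By the martingale property,

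$$\mathbb E|G_{l,i}(a_v)|^{1/2}\le\sqrt2\,\mathbb E|G_{l,i}(a_{v_i})|^{1/2}\le2\kappa^{(l-i)/2-1/4}.$$

Put $\Gamma_v=\sum_{l>j}|G_l(a_v)|$. Summing over $i\le j<l$ yields

$$\mathbb E\,\Gamma_v^{1/2}\le2\kappa^{1/4}(1-\sqrt\kappa)^{-2}\le3\kappa^{1/4}. \tag{11}$$

*Step 2: a continued fraction.* Define

$$Q_0=G_0,\qquad Q_l=G_l+\frac1{Q_{l-1}},\qquad h_l=\frac{Q_l-1}{Q_l+1},\qquad h=(-1)^rh_r.$$

Inductively $\operatorname{Re}Q_l\ge\operatorname{Re}G_l>0$. Thus $h$ is analytic, is bounded by one, and has real Taylor coefficients.

The map $Q\mapsto(Q-1)/(Q+1)$ is $2$-Lipschitz on the right half-plane and changes sign when $Q$ is replaced by $1/Q$. Hence $|h_l+h_{l-1}|\le2|G_l|$. By (10), $|h_j(a_v)-1|\le4\sqrt\kappa$. Together these give

$$|h(a_v)-(-1)^j|\le4\sqrt\kappa+2\Gamma_v. \tag{12}$$

*Step 3: passing to a polynomial.* Let $N=\lfloor n/2\rfloor+1$ and

$$u(z)=\int_{-\pi}^{\pi}h(ze^{-\mathrm it})F_N(t)\,\frac{dt}{2\pi}.$$

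This is a polynomial of degree at most $n/2$, with real coefficients, bounded by one on the disc. For $|a|\le\rho_r$, Cauchy's estimate gives $|h'(a)|\le1/\eta_r\le\kappa n$. Splitting the integral at $|t|=1/(n\sqrt\kappa)$ and using (3), we find

$$|u(a)-h(a)|\le\sqrt\kappa+4\pi\sqrt\kappa\le14\sqrt\kappa,\qquad|a|\le\rho_r. \tag{13}$$

The polynomial $u^\#(z)=z^nu(1/z)$ is bounded by one on the circle and vanishes to order at least $n/2$ at zero. So $|u^\#(a)|\le|a|^{n/2}$ in the disc. Define

$$X=1+\delta\operatorname{Re}u^\#(e^{\mathrm i\theta}).$$

It is even, belongs to $\mathcal P_n$, and satisfies $\|X-1\|_\infty\le\delta$. Since $X\sin^2\theta\le X$, (7) gives $U_X(a_v)\le1+2\kappa\le1+\epsilon$.

Finally,

$$H_X=w\cdot(\delta u+2z^n+\delta z^nu^\#).$$

On the closed disc $|w|\le1$ and $|w'|\le2$, and $w(\mathrm i)=1$. From (7), (12) and (13),

$$e_v:=|H_X(a_v)-(-1)^j\delta|\le21\sqrt\kappa+2|a_v-\mathrm i|+2\Gamma_v.$$

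By the martingale property, $\mathbb E|a_v-\mathrm i|^2\le2-2\,\mathbb E\operatorname{Im}a_v=2\kappa$. With (11), this gives $\mathbb E\sqrt{e_v}\le11\kappa^{1/4}=11\epsilon^5$. Markov's inequality completes the proof. □

4.4. **Completion of the proofs.**

*Proof of Theorem 3.* We first show that the generations are not too clustered. Divide the circle of radius $\rho_j$ into $N_j=\lceil4\pi/\eta_j\rceil$ equal arcs. Let $\mu_j(I)$ be the weight of the vertices of generation $j$ in the arc $I$, and put

$$\mathcal E_j=N_j\sum_I\mu_j(I)^2.$$

This is $N_j$ times the fraction of ordered pairs in generation $j$ that share an arc. Pairs of equal vertices contribute $N_jB^{-j}\le14\kappa^{-j-1}$.

Pairs whose last common ancestor is in generation $i<j$ form a fraction at most $B^{-i}$. Given that ancestor's position, their positions are independent, with density at most $(\rho_j+\rho_i)/(\rho_j-\rho_i)\le4/\eta_i$. So these pairs contribute at most $4B^{-i}/\eta_i=4\kappa^{-i-1}$ in expectation. Altogether $\mathbb E\sum_j\mathcal E_j\le16\kappa^{-r-1}$.

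Call the tree *regular* if

- $\mathcal E_j\le64\kappa^{-r-1}$ for all $j$, and
- the vertices with $e_v>\epsilon$ have total weight at most $\epsilon^3/2$.

The weight in the second condition has mean at most $11(r+1)\epsilon^{9/2}\le\epsilon^3/8$. By Markov's inequality each condition fails with probability at most $1/4$.

Condition the tree on being regular, and take $X$ from Proposition 3. Its law does not depend on $\mathbf g$. By (9), the conditioned tree fails to be fair with probability at most the right side of (5).

Suppose that the tree is regular and fair, and that some $Y\in\mathcal C_{\mathbf g}$ has $\|Y-X\|_1<\kappa^{r+2}$. Let $\Phi$ be the harmonic extension of $|Y-X|\sin^2\theta$. Then

$$|U_Y-U_X|\le\Phi,\qquad|H_Y-H_X|\le2\Phi,\qquad\Phi(0)\le\tfrac2\pi\|Y-X\|_1\le\kappa^{r+2}.$$

So every vertex with $e_v\le\epsilon$ and $\Phi(a_v)\le\epsilon/2$ is good for $Y$.

The arcs of generation $j$ have length at most $\eta_j/2$. If $\Phi(a_v)>\epsilon/2$, Harnack's inequality in the disc of radius $\eta_j$ about $a_v$ gives $\Phi>\epsilon/6$ on the arc containing $a_v$. The mean of $\Phi$ on the circle is $\Phi(0)$, so there are at most $6N_j\Phi(0)/\epsilon$ such arcs. By the Cauchy–Schwarz inequality, they carry weight at most

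$$(6\Phi(0)\mathcal E_j/\epsilon)^{1/2}\le(384\kappa/\epsilon)^{1/2}\le20\epsilon^9.$$

The vertices that are not good therefore have total weight at most $\epsilon^3/2+20(r+1)\epsilon^9\le\epsilon^3$. This contradicts Proposition 2. □

*Proof of Theorem 1.* Here $\delta=\alpha/(2-\alpha)$ lies strictly between $1/(2r+1)$ and $1/(2r-1)$. Part (i) follows from Proposition 1 and Theorem 2 with a large fixed $k$.

For (ii), fix $\epsilon$ satisfying the first two conditions of Theorem 3, and put $\tau=\epsilon^{20(r+2)}$. For large $n$ we have $B\ge2$ and $2\epsilon^6B\ge\epsilon^{66}n^{1/r}$. If $c\le\epsilon^{66}/3$ and $m\le\exp(cn^{1/r})$, the bound (5) is at most $\exp(-cn^{1/r})$ for large $n$.

Take $X$ outside the event in (5), and define $f$ by (1). Then $f\in\mathcal F_n(\alpha)$, $f^*=f$ and $\min f\ge1-\alpha$. For $Y\in\mathcal L^+_{f,\mathbf g}$, the function $\xi=Yf=Y/X^*$ is a probability density, and

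$$\tau\le\|Y/\sigma-X\|_1=\int X|\xi-1|\le2\|\xi-1\|_1.$$

Pinsker's inequality gives

$$\int\ln X^*-\int\ln Y=-\int\ln\xi\ge\tfrac12\|\xi-1\|_1^2\ge\tau^2/8.$$

Moreover,

$$\|1/Y-f\|_1=\int f\,|1/\xi-1|\ge(1-\alpha)\int(1-\xi)_+\ge(1-\alpha)\tau/4.$$

Decreasing $c$ if necessary gives (2). □

Random selection of the constraints does not help.

**Corollary 1.** *In the setting of Theorem 1, let $\mathbf g$ be a random system of size at most $\exp(cn^{1/r})$ whose law does not depend on the moments. There is a nonrandom $f\in\mathcal F_n(\alpha)$, with $f^*=f$, for which (2) holds with probability at least $1-\exp(-cn^{1/r})$.*

*Proof.* In the preceding proof take $X$ independent of $\mathbf g$, and apply Fubini's theorem. □

## 5. Application – diagnostics for conflicting moments

One aim of [9] is to recognize incompatible equations. Let $\mathbf c=(c_0,\dots,c_n)$, with $c_0=1$, be a proposed moment sequence, and define $\ell_{\mathbf c}$ on $\mathcal P_n$ by $\ell_{\mathbf c}(x^i)=c_i$. We measure its incompatibility by $\nu(\mathbf c)$, the least mass of the negative part of a signed measure on $[0,1]$ with these moments. By the Hahn–Banach and Riesz theorems,

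$$\|\ell_{\mathbf c}\|=1+2\nu(\mathbf c). \tag{14}$$

The linear inequalities valid for all true moment sequences are exactly the inequalities $\ell_{\mathbf c}(g)\ge0$ with $g\ge0$. The negative mass that escapes the best $m$ of them is therefore

$$\Delta(n,m)=\inf_{\mathbf g}\Delta(\mathbf g),\qquad\Delta(\mathbf g)=\sup\{\nu(\mathbf c):\ \ell_{\mathbf c}(g_i)\ge0\text{ for all }i\},$$

where the infimum is over systems of size at most $m$.

**Theorem 4.** *(i): If $\ln\ln m_n/\ln n\to\gamma\in(0,1)$ and $1/\gamma$ is not an integer, then*

$$\lim_{n\to\infty}\Delta(n,m_n)=\lfloor1/\gamma\rfloor.$$

*(ii): There are absolute constants $c,C>0$ such that, for all large $n$ and all $n^2\le m\le e^n$,*

$$c\,\frac{\ln n}{\ln\ln m}\le1+\Delta(n,m)\le C\,\frac{\ln n}{\ln\ln m}.$$

*Proof.* We first show that

$$\mathbf g\text{ serves }\mathcal F_n(\alpha)\iff\Delta(\mathbf g)\le1/\alpha-1. \tag{15}$$

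By (14) and scaling, the right side is Proposition 1(iii) restricted to functionals with $\ell(1)>0$. It remains to consider a nonzero $\ell$ that is nonnegative on $\mathbf g$ and has $\ell(1)\le0$. Let $\ell_0$ be the Lebesgue integral. Then $\ell'=\ell-\ell(1)\ell_0$ is nonzero, is nonnegative on $\mathbf g$, and vanishes at $1$. The functionals $\ell_0+t\ell'$, $t\to\infty$, show that $\Delta(\mathbf g)=\infty$. So if such an $\ell$ exists, both sides of (15) fail.

(i): Put $r=\lfloor1/\gamma\rfloor$, so that $1/(r+1)<\gamma<1/r$. By Theorem 1, eventually $m_n\ge M_n(\alpha)$ for fixed $\alpha$ slightly below $1/(r+1)$, and $m_n<M_n(\alpha)$ for fixed $\alpha$ slightly above it. Apply (15) and let $\alpha\to1/(r+1)$ from each side.

(ii): Put $\Lambda=\ln n/\ln\ln m\ge1$. Use Theorem 2 with $k=60$ and $r=\lceil2\Lambda\rceil$. Since $n^{1/r}\le\sqrt{\ln m}$ and $\ln n\le\frac12\ln m$, the resulting system has size at most $m$ for large $n$. Hence $1+2\Delta(n,m)\le4r-2$.

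For the lower bound we may assume $\Lambda\ge100$. Use Theorem 3 with

$$r=\lfloor\Lambda/100\rfloor,\qquad\epsilon=\frac1{100r},\qquad\delta=\frac1{2r+1}+10\epsilon<\frac1r.$$

For large $n$ we have $1/\epsilon\le\ln m$ and $n^{1/r}\ge(\ln m)^{100}$. Thus $B\ge2$ and $2\epsilon^6B\ge(\ln m)^{34}>\ln(4mn)$. No system of size at most $m$ then satisfies Proposition 1(ii), and (15) gives $1+2\Delta(n,m)\ge1/\delta>r$. □

**Remark 3.** By (15), the supremum of the $\alpha$ that $m$ constraints can serve is $1/(1+\Delta(n,m))$. For $m=n^K$ with a fixed integer $K\ge2$, it has order $\ln\ln n/\ln n$.

## 6. Appendix

6.1. **Lemmas.** The notation is that of Section 4. The first lemma is a local form of the classical bound $2|\widehat Y(n)|\le\widehat Y(0)$ for nonnegative trigonometric polynomials of degree $n$.

**Lemma 1.** *If $Y\in\mathcal P_n$ is nonnegative and $|a|<1$, then $|H_Y(a)|\le(1+|a|^n)U_Y(a)$.*

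*Proof.* Put $d=n+2$. On the circle $H_Y=-2z^dY\sin^2\theta$. For $|\zeta|<1$ we therefore have

$$Y\sin^2\theta-\operatorname{Re}\frac{\zeta H_Y}{1-\zeta z^d}=Y\sin^2\theta\,\operatorname{Re}\frac{1+\zeta z^d}{1-\zeta z^d}\ge0.$$

Taking harmonic extensions gives

$$\operatorname{Re}\frac{\zeta H_Y(a)}{1-\zeta a^d}\le U_Y(a).$$

If $|s|<1/(1+|a|^d)$, then $\zeta=s/(1+sa^d)$ satisfies $|\zeta|<1$ and $\zeta/(1-\zeta a^d)=s$. So $\operatorname{Re}(sH_Y(a))\le U_Y(a)$ for all such $s$. Take the supremum over $s$ and use $|a|^d\le|a|^n$. □

The second lemma says that the submean inequality for $A_g^\pm$ nearly survives truncation. This is what allows concentration for arbitrary constraints, however peaked.

**Lemma 2.** *Let $g\in\mathcal P_n$ be nonzero and nonnegative, and let $b$ be distributed by harmonic measure from $a$ on the circle of radius $\rho\in(|a|,1)$. For either sign and every $\epsilon>0$,*

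$$\mathbb E\min\{A_g^\pm(b),\ \epsilon^{-2}U_g(a)\}\ge A_g^\pm(a)-4\epsilon U_g(a).$$

*Proof.* Scale $g$ so that $U_g(a)=1$, and write $A=A_g^\pm$. Lemma 1 gives $A\le4U_g$. Hence $A(a)\le4$ and $\mathbb EA(b)\le4$.

The function $\psi(\zeta)=(|\zeta|+\operatorname{Re}\zeta)^{1/2}$ is continuous and nonnegative. It vanishes on $(-\infty,0]$ and equals the harmonic function $\sqrt2\operatorname{Re}\sqrt\zeta$ elsewhere. Thus $\psi$ is subharmonic, and so is $\sqrt A=\psi(\pm H_g)$.

For $t\ge0$ we have $\sqrt t\le\sqrt{\min(t,\epsilon^{-2})}+\epsilon t/4$. Therefore

$$\sqrt{A(a)}\le\mathbb E\sqrt{A(b)}\le\big(\mathbb E\min\{A(b),\epsilon^{-2}\}\big)^{1/2}+\epsilon.$$

It follows that

$$\mathbb E\min\{A(b),\epsilon^{-2}\}\ge\big(\sqrt{A(a)}-\epsilon\big)_+^2\ge A(a)-4\epsilon.\qquad\square$$
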